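# ONLINE NONLINEAR CONTROL WITH GAUSSIAN NOISE IS NO HARDER THAN A CONTEXTUAL BANDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the control of an unknown nonlinear system along a single trajectory, under Gaussian noise of unknown covariance. For every class of stabilizable plants that meets growth and detectability conditions, we show that the regret against the optimal controller is at most the regret of a one-step contextual bandit over the same class, plus $\sqrt N$, up to logarithmic factors in the horizon $N$. The reduction treats the bandit algorithm as a black box. It requires no persistence of excitation, assumed Bellman inequality, known stabilizing gain, or planning oracle, and its bound includes the cost of stabilization. It yields minimax-optimal rates, up to logarithms, for Hölder dynamics, for dynamics that are discontinuous in the state, and for arbitrary sieves with small average approximation error.

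## 1 INTRODUCTION

This paper concerns the system

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma),\qquad 0\le t<N, \tag{1}$$

with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$. Both $f$ and $\Sigma$ are unknown, and the state is never reset. Our starting point is Theorem 3 of Anonymous (2027), which bounds the regret of a sieve-based controller for (1). That theorem and related results leave three gaps.

(i) **Hypotheses on the closed loop.** Anonymous (2027) assumes that the algorithm's own trajectory is persistently exciting and has small Bellman residuals. Muehlebach et al. (2026) use conditions of the same kind.

(ii) **The cost of stabilization.** The bound of Anonymous (2027) starts only after a gain has been certified, and certification for nonlinear plants uses a further excitation condition. Sukhija et al. (2024) require a drift condition for every candidate policy.

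(iii) **Model structure and planning.** Kakade et al. (2020) and Sukhija et al. (2024) avoid excitation, but they need a kernel model and an optimistic planning oracle. Anonymous (2027) allows general sieves, but derives explicit regret rates only for three analytic examples.

We address these gaps with a single reduction. Our contributions are the following.

- Theorem 1 converts any one-step learner with regret $\mathfrak R$ into a controller with expected cumulative regret $\widetilde O(\mathfrak R+\sqrt N)$, counted from time zero. The reduction never estimates $f$ or $\Sigma$ and adds polylogarithmic computation per step.
- Theorem 2 derives explicit rates for smooth dynamics, discontinuous dynamics, and arbitrary sieves. The dynamics need not be affine in the input.
- Theorem 3 gives matching lower bounds. Proposition 1 shows that an unnormalized terminal cost makes uniform guarantees impossible.

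Appendix A.2 discusses earlier work and the origins of the tools we use.

## 2 PRELIMINARIES

Notation is collected in Appendix A.1. Write $z=(x,u)$, $d=d_x$ and $D=d_x+d_u$. For a known stage cost $c$, define

$$\mathcal J^N(\pi)=\frac1N\,\mathbb E\sum_{t=0}^{N-1}c(z_t),\qquad \mathcal J^{N,*}=\inf_\pi\mathcal J^N(\pi),\qquad {\rm Reg}(\pi)=\mathcal J^N(\pi)-\mathcal J^{N,*}. \tag{2}$$

Fix known constants $b\ge1$, $p\ge1$ and $q\in(0,1)$. The infimum in (2) is over all randomized, history-dependent policies whose inputs have finite $p$th moments. These policies may depend on $f$ and $\Sigma$.

**Assumption 1.** The map $f$ is Borel, and:

(a) $|f(x,u)-f(x,u')|\le b|u-u'|$.

(b) There are unknown $K_\star,P_\star$ with $\|K_\star\|\le b$ and $b^{-1}I\preceq P_\star\preceq bI$ such that $\|f(x,K_\star x)\|_{P_\star}\le q\|x\|_{P_\star}+b$.

**Assumption 2.**

(a) $|f(x,u)-f(x',u)|\le b(1+|x-x'|)$.

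(b) $|c(0)|\le b$ and $|c(z)-c(z')|\le b|z-z'|(1+|z|+|z'|)^{p-1}$.

(c) For some unknown matrix $T$ with $\|T\|\le b$, the function $S(x)=|Tx|^p$ satisfies $c(z)+S(x)-S(f(z))\ge |z|^p/b-b$.

(d) $b^{-1}I\preceq\Sigma\preceq bI$, and $x_0$ is independent of the noise with $\mathbb E e^{|x_0|^2/b}\le b$.

**Remark 1.** Assumption 1 is slightly weaker than Assumption 1 of Anonymous (2027). Assumption 2 concerns only the plant and the cost. Part (a) allows jumps in $x$. Part (c) is a detectability condition, and it holds with $S=0$ for positive definite quadratic costs.

Set

$$\ell=\lceil\log N\rceil,\qquad X=[-\ell,\ell)^{d},\qquad \mathcal U=[-\ell,\ell]^{d_u},\qquad \kappa=\ell^{3d^2+6d+p+5}, \tag{3}$$

and write $PV(z)=\mathbb E\,V(f(z)+w)$. Let $\mathcal F$ be any class of pairs $(f,\Sigma)$ satisfying the two assumptions.

**Definition 1 (One-step problem).** A learner is given a fixed Borel function $V:\mathbb R^d\to[-\kappa,\kappa]$. In round $i\le N$ it sees a context $x_i\in X$, chooses $u_i\in\mathcal U$, and observes $y_i=f(x_i,u_i)+w_i$. The contexts may be generated in any way such that the law of $x_i$, given the earlier rounds, has Lebesgue density at most $\kappa$. Put $\mathcal L=c+PV$. The learner *has regret $\mathfrak R$ on $\mathcal F$* if, for every such $V$, every such context process, and every member of $\mathcal F$,

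$$\mathbb P\Big(\sum_{i=1}^N\big[\mathcal L(x_i,u_i)-\min_{u\in\mathcal U}\mathcal L(x_i,u)\big]>\mathfrak R\Big)\le N^{-2}. \tag{4}$$

This is a contextual bandit problem: each action is judged only by its immediate loss. Our controller, Bandit-Driven Adaptive Control (`BD-AC`), is outlined below and specified in Appendix B.1.

**`BD-AC` in outline.**

1. `Search`: guess the optimal average cost $\gamma$, and raise the guess when the observed costs refute it.
2. `Act`: let a copy of the one-step learner minimize the stage cost plus the current estimate of the next state's value.
3. `Update`: occasionally refit this estimate by local polynomial regression, and restart the learners.
4. `Rescue`: if the state leaves $X$ or avoids a small cube at the origin for too long, cycle through a fixed list of gains until it enters that cube.

## 3 THEORETICAL RESULTS

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold on $\mathcal F$ and that some learner has regret $\mathfrak R$ on $\mathcal F$. For every $N\ge3$ and every plant in $\mathcal F$, the policy $\pi^{\rm A}$ of `BD-AC` satisfies*

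$${\rm Reg}(\pi^{\rm A})\le C(\log N)^{k}\,\frac{\mathfrak R+\sqrt N}{N}. \tag{5}$$

*On every sample path, all states and inputs have norm at most*

$$C\big(\log N+|x_0|+\max_{t<N}|w_t|\big). \tag{6}$$

*Here $k$ depends only on $(d_x,p)$, and $C$ only on $(d_x,d_u,b,p,q)$. Apart from calls to the learner and evaluations of $c$, each step takes $\widetilde O(1)$ arithmetic operations.*

**Remark 2.** The proof is in Appendix C.1. The relevant value function may be discontinuous, and we do not approximate it pointwise. Decisions depend on it only through its Gaussian averages, which are determined to high accuracy by polylogarithmically many local moments. We maintain lower bounds on these averages. They need only polylogarithmically many updates for each guess $\gamma$, so restarting the learners is affordable.

For the next result, let $1\le L\le C\ell^{a}$ for some fixed $a$. This allows smoothness constants to grow polynomially with the radius of the domain.

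**Theorem 2.** *Under Assumptions 1 and 2, `BD-AC` with a suitable learner has the following guarantees.*

*(a) (Smooth dynamics.) If $f$ has $s$-Hölder norm at most $L$ on $X\times\mathcal U$, with $s\ge1$, then*
$${\rm Reg}=\widetilde O\big(N^{-s/(2s+d_x+d_u)}\big).$$

*(b) (Discontinuous dynamics.) Suppose that each $f(x,\cdot)$, $x\in X$, has $r$-Hölder norm at most $L$ on $\mathcal U$, with $r\ge1$. Suppose also that, for some $s\in(0,1]$ and all $|v|\le1$,*
$$\int_X\sup_{u\in\mathcal U}|f(x+v,u)-f(x,u)|\,dx\le L|v|^s. \tag{7}$$
*Then ${\rm Reg}=\widetilde O\big(N^{-1/(2+d_x/s+d_u/r)}\big)$.*

*(c) (Arbitrary sieves.) Keep the condition on $f(x,\cdot)$ from (b). Let $\mathcal G$ be a known finite set of Borel maps, continuous in $u$, with $\max\{1,\log|\mathcal G|\}\le E$. If, for a known $\Delta$,*
$$\min_{g\in\mathcal G}\int_X\sup_{u\in\mathcal U}|f(x,u)-g(x,u)|\,dx\le\Delta, \tag{8}$$
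*then ${\rm Reg}=\widetilde O\big((E/N)^{r/(2r+d_u)}+\Delta\big)$. If each $f(x,\cdot)$ extends holomorphically, with bound $L$, to the complex $L^{-1}$-neighborhood of $\mathcal U$, then ${\rm Reg}=\widetilde O\big(\sqrt{E/N}+\Delta\big)$.*

**Remark 3.** Condition (7) holds with $s=1$ for piecewise Lipschitz dynamics with bounded jumps across a fixed number of unknown hyperplanes in the state space. Such jumps therefore do not change the regret exponent. Part (c) is the counterpart of Theorem 3 of Anonymous (2027). It bounds the regret by the size and average error of the sieve, with no excitation or Bellman terms.

**Theorem 3.** *Let $p=2$ and let $b$ be large enough in terms of the dimensions. There is a fixed cost $c$ such that, for all large $N$, every controller has worst-case regret at least a constant times*

$$N^{-s/(2s+d_x+d_u)},\qquad N^{-1/(2+d_x/s+d_u/r)},\qquad \big(E/(N\ell)\big)^{r/(2r+d_u)}$$

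*over the classes in Theorem 2(a), (b) and (c), respectively. The last bound holds for every $E\in[\ell,N]$, with a suitable $\mathcal G$ and $\Delta=0$.*

By (6), the upper bounds remain valid if a terminal cost $\widetilde h(x_N)/N$ with $0\le \widetilde h\le b(1+|x|^p)$ is added to (2). Anonymous (2027) also allows a terminal cost without the factor $1/N$. That case requires further hypotheses.

**Proposition 1.** *There is a class of scalar plants satisfying Assumptions 1 and 2, with derivatives of each order bounded uniformly over the class, for which the following holds. If $\mathbb E(x_N-1)^2$ is added to $\mathcal J^N$, every controller has worst-case regret at least $1-o(1)$.*

**Remark 4 (Scope).** Theorem 1 replaces the closed-loop hypotheses of Anonymous (2027) by Assumption 2, so it does not cover every cost allowed there. We prove optimality for the three families above, but no converse for an arbitrary class $\mathcal F$. The constants and logarithmic powers are large, and we make no claim about practical performance.

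## A NOTATION AND LITERATURE

### A.1 Notation

We use $|\cdot|$ for the Euclidean norm and set $\|x\|_{P_\star}^2=x^\top P_\star x$. Constants $C$ may change from line to line, and $\widetilde O$ hides a fixed power of $\ell$. In Appendices B and C.1, $C$ depends only on $(d_x,d_u,b,p,q)$ and the power only on $(d_x,p)$. Elsewhere both may also depend on $d_u$ and the smoothness parameters.

An event is *negligible* if its probability is at most $e^{-\ell^2/C}$. We take $N$ larger than a constant throughout, since for smaller $N$ the input $u\equiv0$ satisfies Theorem 1. A union of polynomially many negligible events is then negligible.

A learner is a sequence of stochastic kernels. We take these to be measurable in the data and in the coefficients of the piecewise polynomial functions $V$ that the controller supplies.

### A.2 Related work

**Regret in nonlinear control.** Sukhija et al. (2024) bound the cumulative regret by $\sqrt N$ times the information gain. For Matérn kernels of smoothness $s$, the standard information-gain estimate makes this sublinear only when $s>D/2$. Theorem 2(a) is sublinear for every $s\ge1$. Muehlebach et al. (2026) obtain packing-number bounds under persistent excitation. Li (2026) avoids excitation in tracking problems for parametric, invertible, minimum-phase plants. Flynn et al. (2026) treat unbounded states under a Gaussian-process prior. Maran et al. (2024) and Hu & Simchi-Levi (2026) study smooth episodic problems on compact spaces. The sharp Sobolev rates of the latter concern a different class from ours.

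**Reductions.** The closest reduction we know is that of Kash et al. (2022), which treats ergodic tabular discounted problems and requires slowly changing bandit algorithms. We know of no earlier rate-preserving reduction for (1) over arbitrary classes of dynamics.

**Borrowed tools.** Ren et al. (2022) observed that Gaussian noise gives transitions a linear structure, and Block et al. (2023) used noise to handle discontinuous dynamics in prediction. Stages growing by a factor $1+1/H$, and the associated error propagation, come from tabular Q-learning (Jin et al., 2018; Zhang et al., 2020). Switching among finitely many gains goes back at least to Fu & Barmish (1986). Rotating a cost by a storage function is standard in economic predictive control (Angeli et al., 2012).

The learners in Appendix C.2 adapt local polynomial bandits (Liu et al., 2020) and exponential weights with linear loss estimates (Auer et al., 2002; Bartlett et al., 2008). Krishnamurthy et al. (2019) treat the Lipschitz bandit case. Theorem 3 embeds the usual many-bump bandit construction in (1).

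## B AUXILIARY RESULTS

### B.1 Formal version of `BD-AC`

Set

$$H=\ell^{3d+3},\quad \Lambda=H\ell^{p+1},\quad B=\ell^{2d+1}\Lambda,\quad \beta=\ell^{k_1}(\mathfrak R+\sqrt N),\quad \Gamma=\ell^{k_2}\beta. \tag{9}$$

The integers $k_1,k_2$ are large and depend only on $(d,p)$. The powers hidden in Lemmas 6–8 do not depend on them.

**Cells.** One cell is $C_0=[0,\ell^{-3})^d$. The others partition $X\setminus C_0$ into cubes of side $\ell^{-3}/H$. Let $\nu_Q$ be the uniform law on a cell $Q$. From now on, "polynomial" means of degree at most $\ell$ in each coordinate. The tensor Legendre basis $\phi=(\phi_j)$, orthonormal in $L^2(\nu_Q)$, satisfies $|\phi(x)|\le(\ell+1)^d$ on $Q$.

**Rescue.** Let $K_1,\dots,K_M$ be a $(1-q)/(2b^2)$-net of $\{\|K\|\le b\}$. Put $\bar q=(1+q)/2$ and $A=2b/(1-\bar q)$. A *trial* of $K$ from a state $y$ applies $u=Kx$ for at least one step. It stops when the state enters $C_0$, when its norm exceeds $2A(|y|+\ell)$, or after $H$ steps. A *rescue* tries the gains cyclically until a trial ends in $C_0$.

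**Episodes.** An episode starts in $C_0$ with a *learning step* of *age* $0$. Learning steps use inputs in $\mathcal U$. After a learning step of age $h$ there are three cases.

- If the next state is in $C_0$, the episode ends.
- If it is in $X\setminus C_0$ and $h+1<H$, a learning step of age $h+1$ follows.
- Otherwise the step is an *exit*, and a rescue completes the episode.

The *site* of a learning step is the pair $(h,Q)$ formed by its age and the cell of its state. There are $\widetilde O(1)$ sites.

A *table* consists of a function $V_0$ on $C_0$ and functions $V_1,\dots,V_{H-1}$ on $X\setminus C_0$. Its continuation functions are

$$V_h^+(y)=\begin{cases}V_0(y),&y\in C_0,\\ V_{h+1}(y),&y\in X\setminus C_0\text{ and }h+1<H,\\ \Lambda,&\text{otherwise.}\end{cases} \tag{10}$$

**Procedure `Run`$(\gamma,\epsilon)$.**

1. Set all $V_h\equiv-3\Lambda$. For each age $h$ and each parity of time, start a fresh copy of the learner with the function $V_h^+$.
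2. At a learning step $t$ of age $h$, the copy for $h$ and the parity of $t$ receives $x_t$, chooses $u_t$, and observes $x_{t+1}$. As an exception, if an update followed step $t-1$, play $u_t=0$ and use no copy. In both cases record $Y_t=c(z_t)-\gamma+V_h^+(x_{t+1})$.
3. Divide this run's visits to each site into *stages* of lengths $n_1=\lceil\beta\rceil$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$. When a stage of length $n$ ends at $(h,Q)$, perform an *update*. Let $\widetilde V$ be the minimum-norm least-squares polynomial for the stage's pairs $(x_t,Y_t)$, and put
$$V'=\widetilde V-\theta_h\,\nu_Q(\widetilde V)-2\beta/n,\qquad \theta_0=0.99,\quad\theta_h=0\ \ (h\ge1). \tag{11}$$
On $Q$, set $V_h=V'$ if $\|V'\|_{L^2(\nu_Q)}\le B/(\ell+1)^d$, and $V_h=-3\Lambda$ otherwise. Then restart all copies with the new table.
4. After each episode, stop with *failure* if the sum of $c(z_t)-\gamma$ over the run exceeds $\Gamma$. Otherwise stop with *success* if the run has lasted at least $4\Gamma/\epsilon$ steps.

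**Algorithm 1 (`BD-AC`).** Perform one rescue, and set $\underline\gamma=-\ell$ and $\epsilon=\ell$. Until time $N$, repeatedly call `Run`$(\gamma,\epsilon)$ with $\gamma=\underline\gamma+\epsilon$. After a failure, set $\underline\gamma\leftarrow\min\{\gamma,\ell\}$. After a success, halve $\epsilon$.

By construction, $|\gamma|\le2\ell$ and $|V_h^+|\le B\le\kappa$ at all times. Each site has $O(H\ell)$ stages in a run, so a run has $\widetilde O(1)$ updates. The regressions need only running sums of $\phi\phi^\top$ and $\phi Y$, which gives the computational claim of Theorem 1.

### B.2 Stabilization

**Lemma 1.** *Consider a possibly time-varying state feedback such that $\mathbb E[|z_{s+\ell-1}|\mid x_s]\le C$ whenever $|x_s|\le\ell^2$. From any time $t$ and any state, the following event is negligible: $x_t,\dots,x_{t+H}$ all have norm at most $\ell^2$, and none of $x_{t+1},\dots,x_{t+H}$ lies in $C_0$.*

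*Proof.* Suppose $|x_s|\le\ell^2$. By Markov's inequality, $|z_{s+\ell-1}|\le2C$ with conditional probability at least $1/2$. Since $|f(z)|\le C(1+|z|)$, the Gaussian density then gives $\mathbb P(x_{s+\ell}\in C_0\mid x_s)\ge\ell^{-3d}/C$. Apply this to $H/\ell=\ell^{3d+2}$ consecutive blocks. □

Let $\bar w=\max\{\ell,|x_0|,\max_{t<N}|w_t|\}$.

**Lemma 2.** *Algorithm 1 satisfies (6). Outside a negligible event, $\bar w=\ell$ and every rescue lasts at most $MH$ steps.*

*Proof.* Call the gain nearest to $K_\star$ *good*. By Assumption 1(a), it satisfies Assumption 1(b) with $\bar q$ in place of $q$. After $j$ steps of a good trial from $y$, the state therefore has norm at most

$$A(\bar q^{\,j}|y|+\bar w). \tag{12}$$

If this trial crosses its threshold, then (12) forces $|y|\le\bar w$. Thus, however it ends, its final state has norm at most $A\bar q^H|y|+2A\bar w$.

Any trial from $y$ keeps all its states, including the last, below $C(|y|+\bar w)$. The same holds for $M$ consecutive trials, with a larger constant. Hence the starting points of successive good trials in a rescue satisfy

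$$|y_{i+1}|\le C(\bar q^H|y_i|+\bar w)\le|y_i|/2+C\bar w.$$

Every rescue starts at $x_0$ or one step after a point of $X\times\mathcal U$, and so at norm at most $C\bar w$. This proves (6).

The event $\bar w>\ell$ is negligible. When $\bar w=\ell$, all states have norm at most $\ell^2$, and by (12) a good trial cannot cross its threshold. The good gain satisfies the hypothesis of Lemma 1, as one sees by taking expectations in its contraction inequality. Outside a further negligible event, no good trial therefore times out. □

### B.3 A recurrent near-optimal policy

**Lemma 3.** *We have $|\mathcal J^{N,*}|\le C$. Moreover, there is a time-varying state feedback $\pi^\circ$ that satisfies the hypothesis of Lemma 1 within the horizon and has the following properties when started at $0$:*

*(a) $\mathbb E\sum_{t<N}c(z_t)\le N\mathcal J^{N,*}+C$;*

*(b) all states and inputs have norm at most $C(1+\max_t|w_t|)$.*

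*Proof.* Let $\widetilde c(z)=c(z)+S(x)-PS(z)+c_0$. We have $|PS(z)-S(f(z))|\le C(1+|z|)^{p-1}$. Assumption 2 therefore gives, for a large constant $c_0$,

$$C^{-1}(1+|z|^p)\le\widetilde c(z)\le C(1+|z|^p).$$

It also gives $|\widetilde c(x,u)-\widetilde c(y,u)|\le C(1+|x-y|)(1+|x|+|y|+|u|)^{p-1}$. By Young's inequality, for each $\eta>0$,

$$\widetilde c(y,u)\le(1+\eta)\widetilde c(x,u)+C_\eta(1+|x-y|^p). \tag{13}$$

Define $v_0=0$ and $v_{n+1}(x)=\min_u(\widetilde c+Pv_n)(x,u)$. The objective is Borel in $x$, and continuous and coercive in $u$, so Borel minimizers exist. Let $\pi^\circ$ be the resulting optimal $N$-step feedback. Put $m_n=\inf v_n$ and $U_n=v_n-m_n$.

**Step 1: bound the relative values.** By Assumption 1(b), the function $W(x)=C_1\|x\|_{P_\star}^p$ satisfies, for suitable $C_1,C_2$,

$$(\widetilde c+PW)(x,K_\star x)\le W(x)-|x|^p+C_2.$$

We show by induction that $v_n(x)-v_n(y)\le W(x)+C_3$ for all $x,y$. Apply $K_\star x$ at $x$ and the optimal input $u$ at $y$, and couple the next states $x',y'$ maximally. The induction hypothesis gives

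$$v_{n+1}(x)-v_{n+1}(y)\le W(x)+C_2-|x|^p-\widetilde c(y,u)+C_3\,\mathbb P(x'\ne y').$$

This suffices if $|x|^p+\widetilde c(y,u)\ge C_2$. Otherwise both Gaussian means are bounded by a constant, so $\mathbb P(x'=y')\ge\alpha_0$ for a constant $\alpha_0>0$. The choice $C_3=C_2/\alpha_0$ then closes the induction. Thus

$$0\le U_n(x)\le C(1+|x|^p). \tag{14}$$

**Step 2: derive a drift inequality.** Using the input $0$ at the state $0$ shows that $m_{n+1}-m_n\le C$. Hence the optimal input with $n+1$ steps remaining satisfies

$$\widetilde c(z)+PU_n(z)\le U_{n+1}(x)+C. \tag{15}$$

By (14) and the lower bound on $\widetilde c$, there is a constant $\rho<1$ such that

$$|z|^p\le C(1+U_{n+1}(x)),\qquad PU_n(z)\le\rho\, U_{n+1}(x)+C. \tag{16}$$

Iterating (16) verifies the hypothesis of Lemma 1, because $\rho^{\ell-1}\ell^{2p}\le1$.

**Step 3: compare nearby states.** We claim that, for each $\varepsilon>0$ and all $n,x,y$,

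$$U_n(y)\le(1+\varepsilon)U_n(x)+C_\varepsilon(1+|x-y|^p). \tag{17}$$

Fix $j$, and let $(x_i,u_i)$ be the optimal trajectory from $x$. Starting from $y$, use the same inputs and noise for $\min\{j,n\}$ steps, and act optimally afterwards. This policy is admissible because past noise can be recovered when $f$ is known. Its states satisfy $1+|x_i-y_i|\le(1+b)^i(1+|x-y|)$.

By (13) and (15), its extra cost over these steps is at most $\eta U_n(x)+C_{\eta,j}(1+|x-y|^p)$. If $n>j$, its extra cost afterwards is at most $\mathbb E U_{n-j}(y_j)$. By (14) and (16),

$$\mathbb E U_{n-j}(y_j)\le C\rho^jU_n(x)+C_j(1+|x-y|^p),$$

with $C$ independent of $j$. Choosing $\eta+C\rho^j\le\varepsilon$ proves (17).

**Step 4: conclude.** Apply (17) to the points $f(z)+w$ and $f(z)+w'$, and average over an independent noise $w'$. Along $\pi^\circ$ this gives, pathwise,

$$U_n(f(z)+w)\le(1+\varepsilon)\rho\,U_{n+1}(x)+C_\varepsilon(1+|w|^p).$$

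Take $(1+\varepsilon)\rho<1$, iterate, and use (16). This proves (b), with the last state bounded through (1).

Every admissible policy satisfies

$$\mathbb E\sum_{t<N}c(z_t)=\mathbb E\sum_{t<N}\widetilde c(z_t)-Nc_0-\mathbb ES(x_0)+\mathbb ES(x_N).$$

Thus $N\mathcal J^{N,*}\ge m_N-Nc_0-C$. For $\pi^\circ$ started at $0$, the right side is at most $m_N-Nc_0+C$, by (14) and (16). This proves (a) and $\mathcal J^{N,*}\ge-C$. The feedback $K_\star$ gives $\mathcal J^{N,*}\le C$. □

### B.4 Gaussian densities on a cell

Consider the densities, relative to $\nu_Q$, of the laws $\mathcal N(m,\Sigma)$ conditioned on $Q$, for $|m|\le\ell^2$. Let $\mathcal M_Q$ be the convex hull of these densities and the constant $1$. Write $\mu(F)=\int F\mu\,d\nu_Q$. Since $|f|\le\ell^2$ on $X\times\mathcal U$, every transition from that set has its conditional densities in $\mathcal M_Q$.

**Lemma 4.** *Let $\mu,\bar\mu\in\mathcal M_Q$. On $Q$ we have $|\mu-1|\le0.01$, and $\mu/\bar\mu\le1+1/H$ if $Q\ne C_0$. There is a polynomial $\psi$ with $|\psi-\mu/\bar\mu|\le1/N$ on $Q$.*

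*Proof.* Let $a$ be the side of $Q$. Each Gaussian density has the form $e^{R}/\nu_Q(e^R)$, where $R$ is quadratic and vanishes at the center of $Q$. On the complex polydisc of radius $4a$ about the center, $|R|\le C\ell^2a$. Hence every member of $\mathcal M_Q$ satisfies $|\mu-1|\le C\ell^2a$ there. This bound equals $C/\ell$ for $C_0$ and $C/(\ell H)$ for the other cells, which proves the first claims.

The ratio $\mu/\bar\mu$ is holomorphic and bounded by $2$ on the polydisc. By Cauchy's estimates, its Taylor polynomial has error at most $C8^{-\ell}\le1/N$ on $Q$. □

## C MATHEMATICAL PROOFS

### C.1 Proof of Theorem 1

Put $\gamma^*=\mathcal J^{N,*}+7\Lambda/N$, so that $|\gamma^*|\le\ell$. We first construct the table that a run tries to learn.

**Lemma 5.** *For each $|\gamma|\le2\ell$ there are a Borel table $V^*$ and a number $\lambda$ such that $|V_h^*|\le3\Lambda$, $\nu_{C_0}(V_0^*)=0$, and*

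$$V_h^*(x)+\lambda\mathbf 1\{h=0\}=\min_{u\in\mathcal U}\,(c-\gamma+PV_h^{*+})(x,u). \tag{18}$$

*If $\gamma\ge\gamma^*$, then $\lambda\le0$.*

*Proof.* Consider Borel functions $W$ on $C_0$ with $\nu_{C_0}(W)=0$ and $\|W\|_\infty\le3\Lambda$. Use $W$ as the value on $C_0$ in (10), and evaluate the right side of (18) recursively for $h=H-1,\dots,0$. Call the last result $\mathcal TW$.

The function $W$ enters only through averages $\mu(W)$, and $|\mu(W)|\le0.01\|W\|_\infty$ by Lemma 4. Backward induction therefore bounds all the computed functions by $\Lambda+CH\ell^p\le5\Lambda/4$. It also gives $\|\mathcal TW-\mathcal TW'\|_\infty\le0.01\|W-W'\|_\infty$. Hence $W\mapsto\mathcal TW-\nu_{C_0}(\mathcal TW)$ is a contraction of this set into itself. Its fixed point $V_0^*$ gives (18), with $\lambda=\nu_{C_0}(\mathcal TV_0^*)$.

Suppose that $\lambda>0$. Then $c-\gamma+PV_h^{*+}\ge V_h^*$ at every age and for every input in $\mathcal U$. Follow $\pi^\circ$ from $0\in C_0$, assigning ages as in Appendix B.1. Let $\tau$ be the first time $t$ at which $t=N$, or $u_t\notin\mathcal U$, or step $t-1$ was an exit. Telescoping gives

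$$\mathbb E\sum_{t<\tau}(c(z_t)-\gamma)\ge-6\Lambda.$$

By Lemmas 1 and 3(b), the event $\tau<N$ is negligible. By Cauchy–Schwarz and Lemma 3(b), the remaining steps change the expectation by at most $1$. Lemma 3(a) now gives $N\gamma\le N\mathcal J^{N,*}+6\Lambda+C<N\gamma^*$. □

**Conditional laws.** Let $\mathscr F_t=\sigma(z_0,\dots,z_t)$. Let $\mathscr G_t$ be generated by $\mathscr F_{t-1}$ and the cell containing $x_t$, with $X^c$ treated as one extra label. When $x_t\in Q$, let $\mu_t$ be its density relative to $\nu_Q$ given $\mathscr G_t$. Then $\mu_t\in\mathcal M_Q$ whenever $|f(z_{t-1})|\le\ell^2$. The type of step $t$, its site, its run, and the value of $\gamma$ are all $\mathscr G_t$-measurable.

At a learning step $t$ of age $h=h_t$, let $V$ be the current table and let $V^*$ be the table of Lemma 5 for the current $\gamma$. Define

$$\begin{aligned}
r_t&=(c+PV_h^+)(z_t)-\min_{u\in\mathcal U}(c+PV_h^+)(x_t,u),\\
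e_t&=V_h^*(x_t)-\min_{u\in\mathcal U}(c-\gamma+PV_h^+)(x_t,u),\\
\xi_t&=V_h^+(x_{t+1})-PV_h^+(z_t),\\
\delta_t&=P(V_h^{*+}-V_h^+)(z_t),\\
\zeta_t&=\mathbb E\big[(V_h^{*+}-V_h^+)(x_{t+1})\mid\mathscr G_{t+1}\big].
\end{aligned}$$

All five are $O(B)$ in absolute value, $r_t\ge0$, and

$$Y_t=V_h^*(x_t)-e_t+r_t+\xi_t. \tag{19}$$

Set $\omega_h=(1+1/H)^{2h}\in[1,8]$. The following are martingale differences, each taken to be zero at the times not mentioned.

- At visits to a given site $(h,Q)$: the terms $\phi_j(x_t)\xi_t$, and the terms $F(x_t)-\mu_t(F)$ for $F=\phi_j\phi_{j'}$ and $F=\phi_jV_h^*$.
- At learning steps: $\omega_{h}(\zeta_t-\delta_t)$ and $V_h^{*+}(x_{t+1})-PV_h^{*+}(z_t)$.
- When a rescue within a run ends at $x_t$: $V_0^*(x_t)-\mu_t(V_0^*)$, with the $V^*$ of that run.

**Lemma 6.** *With probability at least $1-2/N$, the conclusions of Lemma 2 hold, each sequence above sums to $\widetilde O(\sqrt N)$ in absolute value over every time interval, and every run satisfies*

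$$\sum_t r_t=\widetilde O(\mathfrak R+1). \tag{20}$$

*Proof.* There are $\widetilde O(1)$ sequences, each with increments $\widetilde O(1)$. Azuma's inequality bounds all their partial sums outside a negligible event.

Consider a copy of the learner that is used at time $t$. No update followed step $t-1$, so its function $V_h^+$ is $\mathscr G_t$-measurable. The copy was not used at time $t-1$, by the parity rule, so all its earlier observations are also $\mathscr G_t$-measurable. If $|f(z_{t-1})|\le\ell^2$, its context has conditional Lebesgue density at most $1.01(\ell^3H)^d\le\kappa$.

Stop the copy when it is discarded or when this bound on $f$ first fails. Complete its $N$ rounds with fictitious uniform contexts. Conditionally on $\mathscr G_t$ at its first use, the copy then faces the problem of Definition 1. Regret increments are nonnegative, so its real rounds have regret at most $\mathfrak R$, except with probability $N^{-2}$.

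At most $N$ copies are ever used, so all of them satisfy this bound except with probability $1/N$. On the event of Lemma 2, the bound on $f$ never fails. Finally, a run has $\widetilde O(1)$ copies and $\widetilde O(1)$ exceptional steps with $u_t=0$. This proves (20). □

We work on the event of Lemma 6 until the last step of the proof. Every episode then has at most $(M+1)H$ steps, and for every $|\gamma|\le2\ell$,

$$\sum_{t\in\text{episode}}|c(z_t)-\gamma|\le CH\ell^p\le\Lambda/4. \tag{21}$$

The same bound holds for the initial rescue. Put $\rho_0=1/40$ and $\rho_h=1+1/H$ for $h\ge1$.

**Lemma 7.** *In a run with $\gamma\ge\gamma^*$, every $e_t$ is nonnegative. Suppose that a stage of length $n$ ends at $(h,Q)$, and let $\bar e$ be the average of $e_t$ over that stage. The updated table satisfies*

$$0\le\mu(V_h^*-V_h)\le\rho_h\bar e+4\beta/n\qquad\text{for all }\mu\in\mathcal M_Q. \tag{22}$$

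*Proof.* We use induction over updates. The left inequality in (22) holds at every site initially. While it holds, $PV_h^+\le PV_h^{*+}$ on $X\times\mathcal U$, so (18) and $\lambda\le0$ give $e_t\ge0$. It remains to prove (22) at the next update. All sums below are over its stage. We fix $k_1$ so that each error of order $\widetilde O(\mathfrak R+\sqrt N)$ below is at most $\beta/4\le n/4$.

**Step 1: identify the Gaussian averages of the fit.** Let $\bar\mu=n^{-1}\sum\mu_t\in\mathcal M_Q$. Lemmas 4 and 6 give

$$\sum\phi(x_t)\phi(x_t)^\top=n\bar\mu(\phi\phi^\top)+\widetilde O(\sqrt N)\succeq(n/2)I.$$

Least squares is an orthogonal projection and $|Y_t|\le2B$, so $\|\widetilde V\|_{L^2(\nu_Q)}\le3B$.

Given $\mu\in\mathcal M_Q$, take $\psi$ from Lemma 4. The normal equations give $\sum\psi(x_t)(Y_t-\widetilde V(x_t))=0$. By (19),

$$\sum\psi(x_t)(V_h^*-\widetilde V)(x_t)=\sum\psi(x_t)(e_t-r_t-\xi_t).$$

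Expand $\psi$ and $\widetilde V$ in the basis $\phi$. Their coefficients are $\widetilde O(1)$, so the bounds of Lemma 6 apply even though these coefficients depend on the data. The left side equals $n\bar\mu(\psi(V_h^*-\widetilde V))+\widetilde O(\sqrt N)$. On the right, the terms in $r_t$ and $\xi_t$ total $\widetilde O(\mathfrak R+\sqrt N)$. Replacing $\psi$ by $\mu/\bar\mu$ costs $\widetilde O(1)$. Therefore

$$\Big|\mu(V_h^*-\widetilde V)-\frac1n\sum\frac{\mu(x_t)}{\bar\mu(x_t)}\,e_t\Big|\le\frac\beta n. \tag{23}$$

**Step 2: account for the shift.** Apply (23) to $\mu$ and to the constant density $1$. Since $\theta_h\nu_Q(V_h^*)=0$, definition (11) gives

$$0\le\mu(V_h^*-V')-\frac1n\sum\frac{\mu(x_t)-\theta_h}{\bar\mu(x_t)}\,e_t\le\frac{4\beta}n.$$

By Lemma 4, the weights lie in $[0,\rho_h]$. For $h=0$ this uses $0.02/0.99<1/40$. Since $e_t\ge0$, inequality (22) follows whenever $V'$ is accepted.

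**Step 3: treat rejection.** The Gram bound, (19) and Lemma 6 give

$$\|V'\|_{L^2(\nu_Q)}\le\frac2n\Big|\sum\phi(x_t)Y_t\Big|+2\le2(\ell+1)^d(3\Lambda+\bar e)+3.$$

If $\bar e\le240\Lambda$, this is below $B/(\ell+1)^d$. Rejection therefore implies $\bar e>240\Lambda$. In that case $V_h=-3\Lambda$ on $Q$, and $0\le\mu(V_h^*-V_h)\le6\Lambda\le\rho_h\bar e$. □

**Lemma 8.** *A run with $\gamma\ge\gamma^*$ does not fail.*

*Proof.* Consider the run up to the end of any episode. Sums are over its learning steps unless stated otherwise.

**Step 1: sum the errors at one site.** Let $\chi_t=\mu_t(V_{h_t}^*-V_{h_t})\ge0$, computed with the table in force at step $t$. The first stage at a site contributes at most $6\Lambda n_1$ to $\sum\chi_t$. In each later stage, apply (22) and $n_{j+1}\le(1+1/H)n_j$. This gives

$$\sum_{t\text{ at }(h,Q)}\chi_t\le(1+1/H)\rho_h\sum_{t\text{ at }(h,Q)}e_t+\widetilde O(\beta). \tag{24}$$

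**Step 2: combine the sites.** If step $t$ is an exit, then $\zeta_t=0$. Otherwise $\zeta_t=\chi_{t+1}$, unless $t$ is the last step or is followed by an update. There are only $\widetilde O(1)$ such exceptions.

A step of age $h\ge1$ follows one of age $h-1$, and $\omega_{h-1}(1+1/H)\rho_h=\omega_h$. A learning step preceding one of age $0$ has weight at most $8$, and $8(1+1/H)\rho_0\le1=\omega_0$. Lemma 6 and (24) thus give

$$\sum\omega_{h_t}\delta_t\le\sum\omega_{h_t}\zeta_t+\widetilde O(\sqrt N)\le\sum\omega_{h_t}e_t+\widetilde O(\beta). \tag{25}$$

**Step 3: bound the Bellman residuals.** By the definitions,

$$G_t:=c(z_t)-\gamma+PV_{h_t}^{*+}(z_t)-V_{h_t}^*(x_t)=\delta_t+r_t-e_t.$$

Equation (18) gives $G_t\ge0$ when $h_t\ge1$. Since $\omega_0=1$, the bounds (20) and (25) imply

$$\sum G_t\le\sum\omega_{h_t}G_t\le\widetilde O(\beta).$$

**Step 4: telescope.** By Lemma 6, replacing $PV_{h_t}^{*+}(z_t)$ by $V_{h_t}^{*+}(x_{t+1})$ changes the sum by $\widetilde O(\sqrt N)$. Let $y_1,\dots,y_m$ be the states at which the rescues of this part of the run end. The value terms telescope, leaving

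$$\sum(c(z_t)-\gamma)+\sum_{i=1}^m\big(\Lambda-V_0^*(y_i)\big)\le\widetilde O(\beta).$$

Lemmas 4–6 give $\sum_iV_0^*(y_i)\le0.03\Lambda m+\widetilde O(\sqrt N)$. By (21), the rescue steps contribute at most $\Lambda m/4$ to the sum of $c(z_t)-\gamma$. That sum, taken over all steps, is therefore at most $\widetilde O(\beta)$. We choose $k_2$ so that this is at most $\Gamma$. □

*Proof of Theorem 1.* By Lemma 8, failure implies $\gamma<\gamma^*$. Hence $\underline\gamma\le\gamma^*$ at all times, and every failure raises $\underline\gamma$ by exactly $\epsilon$. Call the sum of $c(z_t)-\gamma^*$ over a run its *excess*. By (21), a failed run has excess at most $2\Gamma$.

Consider a successful run with parameters $(\underline\gamma,\epsilon)$. Its length $n$ satisfies $4\Gamma\le n\epsilon\le4\Gamma+(M+1)H\ell\le5\Gamma$. Its excess is therefore at most

$$\Gamma+n\epsilon-n(\gamma^*-\underline\gamma)\le6\Gamma-4\Gamma(\gamma^*-\underline\gamma)/\epsilon.$$

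At most $2(\gamma^*-\underline\gamma)/\epsilon$ failures occur before the next success. The success and these failures together thus have excess at most $6\Gamma$.

There are $O(\ell)$ successes, since the required length doubles each time. At most two failures precede the first success. The final unfinished run has excess at most $6\Gamma$, by (21) and because it met neither stopping condition at its last test. The initial rescue contributes at most $\Lambda$. On the event of Lemma 6 we conclude that

$$\sum_{t<N}c(z_t)\le N\gamma^*+C\ell\Gamma.$$

The complementary event has probability at most $2/N$. By (6) and Cauchy–Schwarz, its contribution to $\mathbb E\sum_t(c(z_t)-\gamma^*)$ is at most $C\ell^p\sqrt N$. Since $N\gamma^*=N\mathcal J^{N,*}+7\Lambda$, this proves (5). Lemma 2 gives (6). □

### C.2 Proof of Theorem 2

By Theorem 1, it suffices to construct one-step learners. Dividing by a factor $\widetilde O(1)$, assume that $|V|\le1$ and that $|c|\le1$ on $X\times\mathcal U$. Write $F=PV=\bar V_\Sigma\circ f$, where $\bar V_\Sigma(m)=\mathbb EV(m+w)$.

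Differentiating the Gaussian density shows that the derivatives of $\bar V_\Sigma$ of any fixed order are bounded by a constant, and that $\bar V_\Sigma$ is uniformly Lipschitz in $\Sigma$. The function $\bar V_\Sigma$ is also entire, and is bounded by a constant on $\{|{\rm Im}\,m|\le1\}$. In particular, $F$ inherits the Hölder bounds of $f$ up to a factor $\widetilde O(1)$. Restricting inputs to a grid $\mathcal U_N$ of mesh $1/N$ costs $\widetilde O(1)$ in total.

**Lemma 9.** *Partition $\mathcal U$ into $J$ equal cubes. Suppose that, for every $x\in X$, the function $F(x,\cdot)$ is within $\varepsilon\le1$ of a polynomial on each cube. Let $\Pi$ be a finite set of Borel maps $X\to\mathcal U$. There is a learner such that, for each $\pi\in\Pi$, with probability at least $1-N^{-3}$,*

$$\sum_{i\le N}\big[\mathcal L(x_i,u_i)-\mathcal L(x_i,\pi(x_i))\big]\le\widetilde O\Big(\sqrt{NJ(1+\log|\Pi|)}+N\varepsilon\Big).$$

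*Proof.* Put $k=(\ell+1)^{d_u}$, $\eta=\sqrt{(1+\log|\Pi|)/(NJ)}$ and $\alpha=8\eta Jk^2$. If $\alpha>1/2$ the claim is trivial. Let $\varphi(u)\in\mathbb R^{Jk}$ be the piecewise Legendre basis, orthonormal for the uniform law on $\mathcal U$. It satisfies $|\varphi|^2\le Jk^2$.

**Step 1: define the learner.** In round $i$, give $\pi\in\Pi$ weight proportional to $\exp(-\eta\sum_{j<i}\widehat{\mathcal L}_j(\pi(x_j)))$, and let $q_i$ be the resulting law of $\pi(x_i)$. Draw $u_i$ from $\sigma_i=(1-\alpha)q_i+\alpha\,{\rm Unif}(\mathcal U)$. Let $I(u)$ be the cube containing $u$, and define

$$\begin{gathered}
A_i=\sigma_i(\varphi\varphi^\top),\qquad v_i=\varphi^\top A_i^{-1}\varphi,\qquad \widehat F_i=\varphi^\top A_i^{-1}\varphi(u_i)V(y_i),\\
b_i(u)=\varepsilon\Big(1+\sqrt{\sigma_i(I(u))\,v_i(u)}\Big),\qquad \widehat{\mathcal L}_i=c(x_i,\cdot)+\widehat F_i-b_i-\eta v_i.
\end{gathered}$$

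**Step 2: bound the estimates.** The matrix $A_i$ is block diagonal and $A_i\succeq\alpha I$. Hence $\eta v_i\le1/8$, $\eta|\widehat F_i|\le1/8$ and $\eta|\widehat{\mathcal L}_i|\le1$. Let $\mathbb E_i$ denote expectation given the past and $x_i$. The estimate is unbiased for the polynomial part of $F$, so Cauchy–Schwarz on $I(u)$ gives

$$|\mathbb E_i\widehat F_i(u)-F(x_i,u)|\le b_i(u),\qquad \mathbb E_i\widehat F_i(u)^2\le v_i(u).$$

The $\sigma_i$-integral of $v_i$ over each cube equals $k$. Therefore

$$\sigma_i(v_i)=Jk,\quad \sigma_i(b_i)\le\varepsilon(1+\sqrt k),\quad \sigma_i(b_i^2)\le2(1+k),\quad \sigma_i(\widehat F_i^2)\le v_i(u_i).$$

Constants lie in the span of $\varphi$, so $\sigma_i(\widehat F_i)=V(y_i)$. Since $\widehat F_i$ vanishes outside $I(u_i)$, the uniform component of $\sigma_i$ contributes at most $k^2$ to this integral. Hence $|q_i(\widehat F_i)|\le2(1+k^2)$.

**Step 3: sum over rounds.** The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives the usual exponential-weights bound

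$$\sum q_i(\widehat{\mathcal L}_i)\le\sum\widehat{\mathcal L}_i(\pi(x_i))+\frac{\log|\Pi|}\eta+\eta\sum q_i(\widehat{\mathcal L}_i^2).$$

The same inequality shows that $\exp\big(\eta\sum_{j\le i}[\widehat{\mathcal L}_j(\pi(x_j))-\mathcal L(x_j,\pi(x_j))]\big)$ is a supermartingale. Except with probability $N^{-4}$, the first sum on the right is thus at most $\sum\mathcal L(x_i,\pi(x_i))+4\ell/\eta$.

Apply Azuma's inequality to $\eta v_i(u_i)$, $q_i(\widehat F_i)$ and $\mathcal L(x_i,u_i)$, and use $q_i\le2\sigma_i$. Outside a negligible event, the last term on the right is $\widetilde O(\eta NJ+\sqrt N)$, and the left side is at least $\sum\mathcal L(x_i,u_i)-\widetilde O(\eta NJ+N\varepsilon+\sqrt N)$. Substituting $\eta$ completes the proof. □

*Proof of Theorem 2(a).* Partition $X\times\mathcal U$ into $J=\widetilde O(\delta^{-D})$ cubes of side $\delta\le1$. On each cube, $F$ is within $\varepsilon=\widetilde O(\delta^s)$ of $\vartheta^\top\varphi$, where $\varphi$ lists the rescaled monomials of total degree less than $s$ and $|\vartheta|=\widetilde O(1)$. Let $\widehat F$ be the ridge regression of $V(y_i)$ on $\varphi(z_i)$ over the $n$ earlier samples in the cube, with Gram matrix $A_n=I+\sum\varphi\varphi^\top$.

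Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable features and conditionally $R$-sub-Gaussian noise $\xi_i$, with probability at least $1-\delta'$ and simultaneously for all $n$,

$$\Big\|\sum_{i\le n}\varphi(z_i)\xi_i\Big\|_{A_n^{-1}}^2\le2R^2\log\big(\det(A_n)^{1/2}/\delta'\big).$$

Take $\delta'=N^{-2}/J$. The approximation errors contribute at most $\varepsilon\sqrt n$ in the same norm. Hence

$$|\widehat F(z)-F(z)|\le\varepsilon+\big(\widetilde O(1)+\varepsilon\sqrt n\big)\|\varphi(z)\|_{A_n^{-1}}.$$

Play the input in $\mathcal U_N$ that minimizes $c+\widehat F$ minus this width. The regret is at most twice the sum of the widths, plus $\widetilde O(1)$. Each sample multiplies $\det A_n$ by $1+\|\varphi\|^2_{A_n^{-1}}$, so the squared norms sum to $\widetilde O(1)$ within a cube. Cauchy–Schwarz gives $\mathfrak R=\widetilde O(\sqrt{NJ}+N\varepsilon)$. Take $\delta\asymp N^{-1/(2s+D)}$. □

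*Proof of Theorem 2(b) and (c).* For $\varepsilon_0\le1$, Taylor's theorem verifies the hypothesis of Lemma 9 with $\varepsilon=\widetilde O(\varepsilon_0)$ and $J=\widetilde O(\varepsilon_0^{-d_u/r})$. Let ${\rm gap}_\pi(x)=\mathcal L(x,\pi(x))-\min_u\mathcal L(x,u)$. The density bound and Azuma's inequality give $\sum_i{\rm gap}_\pi(x_i)\le N\kappa\int_X{\rm gap}_\pi+\widetilde O(\sqrt N)$ outside a negligible event. So if some $\pi\in\Pi$ has $\int_X{\rm gap}_\pi\le\Delta'$, we may take

$$\mathfrak R=\widetilde O\Big(\sqrt{NJ(1+\log|\Pi|)}+N\varepsilon+N\Delta'\Big). \tag{26}$$

For (b), partition $X$ into cubes $Q$ of side $\delta$. Let $\Pi$ consist of the maps into $\mathcal U_N$ that are constant on each cube, so that $\log|\Pi|=\widetilde O(\delta^{-d})$. Integrating (7) over $\|v\|_\infty\le\delta$ gives

$$\sum_Q\delta^{-d}\int_Q\int_Q\sup_u|f(x,u)-f(x',u)|\,dx\,dx'=\widetilde O(\delta^s).$$

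Hence there are points $x_Q\in Q$ with $\sum_Q\int_Q\sup_u|f(x,u)-f(x_Q,u)|\,dx=\widetilde O(\delta^s)$. The map that plays the best grid input for $x_Q$ throughout $Q$ gives $\Delta'=\widetilde O(\delta^s+1/N)$. In (26), take $\delta^s\asymp\varepsilon_0=N^{-1/(2+d_x/s+d_u/r)}$.

For (c), take each $g\in\mathcal G$ and each $\Sigma'$ in a $1/N$-net of the admissible covariances. Put in $\Pi$ the map that minimizes $c+\bar V_{\Sigma'}\circ g$ over $\mathcal U_N$. Then $\log|\Pi|\le E+C\ell$, and (8) gives $\Delta'=\widetilde O(\Delta+1/N)$. Take $\varepsilon_0=\min\{1,(E/N)^{r/(2r+d_u)}\}$.

In the holomorphic case, Cauchy's estimate gives $|{\rm Im}\,f|\le1$ within distance $1/(CL^2)$ of $\mathcal U$. Thus $F(x,\cdot)$ is holomorphic and bounded there. Taylor expansion as in Lemma 4 gives $\varepsilon\le1/N$ with $J=\widetilde O(1)$, and (26) proves the last claim. □

### C.3 Proof of Theorem 3

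**Step 1: construct the plants.** Let $\Sigma=I$, $x_0=0$, and

$$c(x,u)=|x-\mathbf e|^2+{\rm dist}(u,[1,2]^{d_u})^2,$$

where $\mathbf e$ is a unit vector. Divide $[1,2]^{d}$ into $J=m^{d}$ equal cubes $X_j$, and $[1,2]^{d_u}$ into $K=k^{d_u}$ equal cubes $I_i$. Let $\chi_j$ and $\chi_i'$ be rescaled copies of fixed smooth bumps with values in $[0,1]$. Each is supported inside its cube and equals $1$ on the concentric cube of half the side. For $a\in\{1,\dots,K\}^J$ and $\varepsilon\le1$, put

$$f_a(x,u)=\varepsilon\sum_j\chi_j(x)\chi'_{a_j}(u)\,\mathbf e.$$

If $\varepsilon k\le1$, Assumptions 1 and 2 hold with $K_\star=0$ and $S=0$.

Write $g_t=|f_a(z_t)|$. The expected total cost is a constant, plus the nonnegative input costs, minus $\sum_{t\le N-2}\mathbb E(2g_t-g_t^2)$. Playing the center of $I_{a_j}$ on $X_j$, and any point of $[1,2]^{d_u}$ elsewhere, incurs no input cost. It makes the last sum at least $c_0\varepsilon(N-2)$ for a constant $c_0>0$. For any controller, that sum is at most $2\varepsilon$ times the expected number of visits to $\bigcup_jX_j\times I_{a_j}$.

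**Step 2: bound the visits.** Fix $j$ and the other coordinates of $a$. Let $\mathbb P_i$ be the law of the trajectory when $a_j=i$, and let $\mathbb P_0$ be the law with the $j$th bump removed. Let $n_i$ count the visits to $X_j\times I_i$. The noise density is at most $1$, so

$$\sum_i\mathbb E_0n_i\le N/J,\qquad {\rm KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\varepsilon^2\,\mathbb E_0n_i/2.$$

Given $\mathscr F_{t-1}$, the probability of such a visit at time $t\ge1$ is at most $Z_{t,i}=\int_{X_j}\pi_t(I_i\mid z_0,\dots,z_{t-1},x)\,dx$. These variables are nonnegative and satisfy $\sum_iZ_{t,i}\le1/J$. Pinsker's and Jensen's inequalities give

$$\frac1K\sum_i\mathbb E_iZ_{t,i}\le\frac1J\Big(\frac1K+\frac\varepsilon2\sqrt{\frac N{JK}}\Big).$$

Sum over $t$ and $j$, and average over $a$. If $K$ is large and $N\varepsilon^2/(JK)$ is small, some plant has ${\rm Reg}\ge c_0\varepsilon/2$.

**Step 3: choose the scales.** Let $c_1>0$ be a small constant.

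- For (a), take $m=k=\lceil N^{1/(2s+D)}\rceil$ and $\varepsilon=c_1k^{-s}$.
- For (b), let $\varepsilon_0=N^{-1/(2+d_x/s+d_u/r)}$. Take $m=\lceil\varepsilon_0^{-1/s}\rceil$, $k=\lceil\varepsilon_0^{-1/r}\rceil$ and $\varepsilon=c_1\varepsilon_0$.
- For (c), take $m=\lfloor(E/\ell)^{1/d}\rfloor$, $k=\lceil(N/J)^{1/(2r+d_u)}\rceil$ and $\varepsilon=c_1k^{-r}$. Let $\mathcal G=\{f_a\}$, so that $\log|\mathcal G|=J\log K\le E$.

In each case $K\to\infty$ and $N\varepsilon^2\le c_1^2JK$. The required smoothness bounds hold because the relevant quantities among $\varepsilon k^s$, $\varepsilon m^s$ and $\varepsilon k^r$ are $O(c_1)$. □

### C.4 Proof of Proposition 1

Take $\Sigma=1$, $x_0=0$ and $c=x^2+u^2$. For positive integers $a$, let $f_a(x,u)=\chi(u-a)$, where $\chi\ge0$ is a smooth bump supported in $(0,1)$ with maximum $1$. Draw $a$ uniformly from $\{K,\dots,2K-1\}$, where $K=\lceil N^{2/5}\rceil$. Every policy has objective at least $2-1/N+\mathbb EZ$, where

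$$Z=\frac1N\sum_{t<N}u_t^2+\big(1-f_a(z_{N-1})\big)^2.$$

A policy that knows $a$ can play $0$ until the last step and then play the peak of the bump. Its objective is at most $2-1/N+4K^2/N$.

Call an input a *probe* if it is at least $K$, and put $m=\lceil N/K^2\rceil$. Couple a given controller with its run on $f\equiv0$. The two runs agree until an input falls in $(a,a+1)$. With probability at least $1-m/K$, none of the first $m$ probes of the null run falls there. On that event, either the true run never uses this interval or it makes more than $m$ probes. In both cases $Z\ge1$. The regret, averaged over $a$, is thus at least $1-m/K-4K^2/N=1-o(1)$. □

## D SYSTEM SPECIALIZATIONS

We revisit the three examples in Appendix D of Anonymous (2027), with zero terminal cost. In each, the dynamics are holomorphic in $u$ on a fixed strip, and Assumptions 1(a) and 2(a),(b) are immediate. A fine parameter grid, after truncating the Fourier series at $O(\ell)$ terms, gives $E=O(\ell^2)$ and $\Delta\le1/N$. Once Assumptions 1(b) and 2(c) are checked, Theorem 2(c) gives

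$${\rm Reg}=\widetilde O(N^{-1/2}),$$

including the cost of stabilization. The curvature, gradient-perturbation and solver-accuracy conditions in Assumptions 6 and 7 of that paper are not needed.

**Linear-quadratic control.** Let the system range over a compact set of stabilizable pairs, with a positive definite quadratic cost. Compactness gives Assumption 1(b) with uniform constants. Assumption 2(c) holds with $p=2$ and $S=0$.

**Fourier dynamics.** Here $f=ax+\sum_j\alpha_j\sin(jx)+b_\star u$, with exponentially decaying $\alpha_j$, and

$$c=q_0(1-\cos x)+\mu_0\big(\sqrt{1+(u-k_{\rm ref}x)^2}-1\big),\qquad q_0,\mu_0>0.$$

We impose the condition $|f(x,k_{\rm ref}x)|\le q|x|$, which that paper does not. It gives Assumption 1(b). With $p=1$ and $S=\mu_0|x|/(2b)$,

$$c+S-S\circ f\ge\frac{\mu_0}2|u-k_{\rm ref}x|+\frac{\mu_0(1-q)}{2b}|x|-\mu_0.$$

This gives Assumption 2(c), after enlarging the constant in that assumption.

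**Transient price impact.** The state $(y,\iota)$ consists of inventory and impact. The dynamics and cost are

$$f=\big(y-u,\ \rho\iota+\lambda\widetilde q(u)\big),\qquad c=\iota u+\tfrac\eta2u^2+\tfrac{\phi}2y^2,$$

where $\widetilde q(u)=u+u(u^2+\epsilon^2)^{(\nu-1)/2}$ satisfies $|\widetilde q(u)|\le L_q|u|$, and $|\rho|\le\bar\rho<1$, $0<\lambda\le\bar\lambda$. Put $G=\bar\lambda L_q/(1-\bar\rho)$. We assume $\phi>0$, together with that paper's condition $\eta>2G$. By convexity,

$$\big(\rho\iota+\lambda\widetilde q(u)\big)^2\le\bar\rho\,\iota^2+(1-\bar\rho)G^2u^2.$$

Hence Assumption 1(b) holds with $u=y$ and $P_\star={\rm diag}(2G^2,1)$. With $p=2$ and $S=\iota^2/(2G(1-\bar\rho))$,

$$c+S-S\circ f\ge\frac\phi2y^2+\frac{\iota^2}{2G}+\iota u+\frac{\eta-G}2u^2.$$

This form is positive definite because $\eta>2G$, so Assumption 2(c) holds.
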